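\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oq}{\mathcal{O}_q}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ad}{\operatorname{ad}}

\title{The worst-case accessibility index of planar polynomial\\ systems of degree $d$ is $5d^2+O(d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accessibility index of a polynomial control system is the depth of Lie brackets needed to decide accessibility from every point. For generically accessible planar systems of degree at most $d$, with any number of inputs, it is shown that this index is at most $5d^2-2d+1$. For every $d\ge4$ an explicit single-input system with index $5d^2-18d+18$ is constructed. Thus the leading constant in Risler's bound $6d^2-2d+2$ on the degree of non-holonomy can be lowered to $5$, and no further. In the plane, $5d^2+O(d)$ is also the worst case for the strong accessibility index and for the lengths of the ideal and module chains of Sarafrazi, Kotta and Bartosiewicz. For $d\ge n\ge3$, systems on $\R^n$ with $n-1$ inputs and index at least $n(d-n)^n$ are given.
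\end{abstract}

\section{Introduction}

An analytic control system is accessible from a point exactly when its vector fields and their iterated Lie brackets span the tangent space there \cite{sussmann}. To use this as a test, one has to know at what depth to stop. For a polynomial system one depth serves the whole state space. Sarafrazi, Kotta and Bartosiewicz \cite{skb} call the least such depth the \emph{accessibility index}, denoted by $r^*$. They compute it from the descending chain of sets $S_k$ on which the brackets of depth at most $k$ fail to span. They also find the singular points of accessibility from an ascending chain of ideals, or from an ascending chain of modules. All three procedures terminate by the Noetherian property, which gives no estimate of the number of steps.

A priori estimates are known for the degree of non-holonomy, which counts the length of brackets and so exceeds the depth by one. For planar systems of degree $d$, Risler \cite{risler} bounded it by $6d^2-2d+2$. Higher dimensions were treated in \cite{gabrielov,gjr,gabrielov2}, through estimates of the order of a polynomial along a trajectory, and these estimates were sharpened in \cite{binyamini}. The best planar lower bound known to us is $r^*=d^2+2d$, for the pair $\partial_x+x^d\partial_y$, $y^d\partial_x$. To our knowledge it goes back to \cite{risler}; see \cite{bjr} for a survey of the subject. In \cite[Example 2]{skb}, a quadratic system of index $2$ is contrasted with the value $22$ of Risler's bound. This raises the question of how much can be saved in the worst case, either by a better estimate or by the stopping rules of \cite{skb}.

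We answer this question in the plane, up to a term linear in $d$. Put
\begin{equation}\label{AB}
A(d)=5d^2-18d+18,\qquad B(d)=5d^2-2d+1 .
\end{equation}
For $d\ge4$, the largest accessibility index of a generically accessible planar system of degree at most $d$ lies between $A(d)$ and $B(d)$. The same holds for the lengths of the two ascending chains of \cite{skb} and, among generically strongly accessible systems, for the strong accessibility index. The system that gives the lower bound satisfies
\[
S_1=S_2=\dots=S_{A(d)-1}=\{0\},\qquad S_{A(d)}=\emptyset ,
\]
so the descending chain stands still for almost its whole length.

The upper bound refines Risler's use of B\'ezout's theorem: the zeros of one of the vector fields use up $d^2$ of the available intersections. The lower bound is the main result. It is not suggested by a count of parameters, since two planar fields of degree $d$ have only $2d^2+O(d)$ coefficients. We use fields with a cyclic symmetry of order about $d^2$, in the spirit of Jouanolou's examples \cite{jouanolou}. A monomial substitution, as in \cite{brenig}, turns them into Lotka--Volterra fields that are parallel along a conic. Their common direction has five tangencies with the conic, and we make all five coincide. Each of them then contributes about $d^2$ to the index. A similar symmetry shows that in dimension $n$ there is no bound $r^*\le Cd^n$ with $C$ independent of $n$, even for large $d$.

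Section \ref{sec2} fixes the notation. Section \ref{sec3} expresses the depth needed at a point as an order of contact and estimates it. The planar results are proved in Section \ref{sec4}, and higher dimensions are considered in Section \ref{sec5}. The Appendix lists the algebraic facts that are used.

\section{Preliminaries}\label{sec2}

Consider the system
\begin{equation}\label{sys}
\Sigma:\quad \dot x=f(x)+\sum_{i=1}^m u_ig_i(x),\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
and put $\F=\{f,g_1,\dots,g_m\}$. We say that $\Sigma$ has \emph{degree at most $d$}, where $d\ge1$, if all components of these fields are polynomials of degree at most $d$. The Lie derivative of a function $h$ along a field $X$ is written $Xh$, and $\ad_XY=[X,Y]$.

The \emph{depth} of an iterated bracket of elements of $\F$ is the number of bracket operations in it. Let $\mathcal C^k$ be the list of brackets of depth at most $k$, so that $\mathcal C^0=\F$. Let $\mathcal C_0^k$ be the same list without the entry $f$. The spans of their values at a point $q$ are denoted by $C^k(q)$ and $C_0^k(q)$. Put
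\[
r(q)=\inf\{k:\dim C^k(q)=n\},\qquad l(q)=\inf\{k:\dim C_0^k(q)=n\},
\]
and $S_k=\{q\in\R^n:r(q)>k\}$. Clearly $r(q)\le l(q)$. By \cite{sussmann}, the system is accessible from $q$ if and only if $r(q)<\infty$, and strongly accessible from $q$ if and only if $l(q)<\infty$. For a polynomial system, either property holds generically as soon as it holds at one point.

\begin{definition}[\cite{skb}]
The \emph{accessibility index} $r^*$ of a generically accessible polynomial system is the largest finite value of $r(q)$, $q\in\R^n$. The \emph{strong accessibility index} $l^*$ of a generically strongly accessible polynomial system is the largest finite value of $l(q)$.
\end{definition}

\begin{definition}
Let $C^{\#k}$ be the $\R[x]$-module generated by $\mathcal C^k$, and let $\hat r$ be the least $k$ with $C^{\#k}=C^{\#k+1}$. For $n=2$ define the ideals
\[
J_0=\langle\det(X,Y):X,Y\in\F\rangle,\qquad J_{k+1}=J_k+\langle Xh:X\in\F,\ h\in J_k\rangle,
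\]
and let $\bar r$ be the least $k$ with $J_k=J_{k+1}$.
\end{definition}

These are the chains of \cite[Section 4.3]{skb} and \cite[Algorithm 2]{skb}. Each is constant from its first equality on, because the term in question is then invariant under $\F$.

A planar polynomial system is generically accessible if and only if $J_0\ne0$. Sufficiency is clear. Conversely, let $J_0=0$. Near a point where some $X\in\F$ is nonzero, all fields and brackets are multiples of $X$. At a common zero of the fields, all brackets vanish.

We also work at complex points $q$. The ring of holomorphic germs at $q$ is denoted by $\Oq$. If $X(q)\ne0$, there are \emph{flow-box coordinates} $(\tau,z)$ centred at $q$, with $z\in\CC^{n-1}$, in which $X=\partial_\tau$. The trajectory of $X$ through $q$ is then $\gamma=\{z=0\}$, and $\ord_\gamma h$ denotes the order of $h(\tau,0)$ at $\tau=0$. For an integer $\omega\ge1$, let $\nu_\omega(h)$ be the least weight of a monomial of $h$, when $\tau$ has weight $1$ and each component of $z$ has weight $\omega$. Both orders are additive on products, and $\nu_\omega\le\ord_\gamma$. In the plane, $i_q(F,G)=\dim_\CC\Oq/\langle F,G\rangle$ is the intersection multiplicity.

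\section{Pointwise depth and order of contact}\label{sec3}

The reduction of the depth to an order of vanishing, and part (a) of Lemma \ref{irred}, are the two steps of Risler's method \cite{risler}. We include proofs. The use of weights is that of privileged coordinates \cite{bjr}.

\begin{lemma}\label{local}
Let $X\in\F$ and $X(q)\neq0$. In flow-box coordinates for $X$, let $\mu\le\infty$ be the least order on $\gamma$ of a $z$-component of a field in $\F$.
\begin{enumerate}
\item[(a)] For $k<\mu$ we have $\dim C^k(q)=1$.
\item[(b)] If $\mu<\infty$, then $X(q)$ and $\ad_X^\mu Y(q)$ are independent for some $Y\in\F$.
\item[(c)] If $n=2$, then $r(q)=\mu=\min_{Y\in\F}\ord_\gamma\det(X,Y)$. Moreover, $J_k$ contains a polynomial not vanishing at $q$ if and only if $k\ge\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k<\mu$ and $\omega=k+2$. The $z$-components of the fields in $\F$ have weighted order $\nu_\omega\ge k+1$. Hence each of these fields lowers $\nu_\omega$ by at most $1$, and a bracket of depth at most $k$ lowers it by at most $k+1$. So the $z$-components of such a bracket vanish at $q$, which proves (a). Part (b) holds because $\ad_X$ differentiates components with respect to $\tau$.

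For $n=2$, the $z$-component of $Y$ equals $\det(X,Y)$ up to a unit. With (a) and (b) this gives the formula for $r(q)$. For $k<\mu$ and $\omega=k+2$, the elements of $J_0$ have $\nu_\omega\ge k+1$, so those of $J_k$ vanish at $q$. If $\mu<\infty$, then $X^\mu\det(X,Y)\in J_\mu$ is nonzero at $q$ for a suitable $Y$.
\end{proof}

In the rest of this section $X$ is a polynomial field on $\CC^2$ of degree at most $d$, with $X(q)\ne0$, and $\gamma$ is its trajectory through $q$.

\begin{lemma}\label{irred}
Let $h$ be an irreducible complex polynomial of degree $e$ with $h(q)=0$.
\begin{enumerate}
\item[(a)] If $h|_\gamma\not\equiv0$, then $h$ does not divide $Xh$, and
$\ord_\gamma h-1\le i_q(h,Xh)\le e(e+d-1)$.
\item[(b)] If $h|_\gamma\equiv0$, then $h$ equals $z$ up to a unit of $\Oq$. Moreover, $\ord_\gamma G\le e\deg G$ for every polynomial $G$ not divisible by $h$.
\end{enumerate}
\end{lemma}

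\begin{proof}
If $Xh=ch$ for a polynomial $c$, then
\begin{equation}\label{inv}
h(\tau,z)=h(0,z)\exp\int_0^\tau c(\tau',z)\,d\tau' .
\end{equation}
Since $h(q)=0$, this forces $h|_\gamma\equiv0$. So in case (a) the polynomials $h$ and $Xh$ are coprime, and the inequalities follow from Proposition \ref{facts}(i),(iii).

In case (b), every polynomial that vanishes on $\gamma$ is divisible by $h$. This applies to $Xh$, so by (\ref{inv}) $h$ is a unit times a power of $z$. The exponent is $1$, since $h$ cannot divide both of its partial derivatives. Finally, $\ord_\gamma G\le i_q(h,G)\le e\deg G$.
\end{proof}

The next lemma is a local form of the classical degree formula for the rank-one locus of a $2\times3$ matrix \cite[Chapter 14]{fulton}.

\begin{lemma}\label{three}
Let $Y,Z$ be polynomial fields of degrees at most $d$ and $e$. If $q$ is an isolated common zero of $\det(X,Y)$ and $\det(X,Z)$, then its multiplicity is at most $d^2+2de$.
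\end{lemma}

\begin{proof}
Denote the multiplicity by $i$. Take a closed ball about $q$ that contains no zero of $X$ and no other common zero of the determinants. A generic field of degree $d$ has $d^2$ nondegenerate zeros in $\CC^2$. Replace $X$ by such a field close to it. Then add small constant vectors to $Y$ and $Z$ to make them independent at these $d^2$ points.

At each of these points the two new determinants generate the same local ideal as the components of $X$. So they have $d^2$ isolated common zeros outside the ball. Inside the ball their common zeros are isolated and have total multiplicity $i$, by Proposition \ref{facts}(ii). B\'ezout's theorem gives $i+d^2\le 2d(d+e)$.
\end{proof}

\begin{proposition}\label{contact}
Let $Y$ be a polynomial field of degree at most $d$, and let $\Delta=\det(X,Y)$. If $\ord_\gamma\Delta$ is finite, then it is at most $B(d)$.
\end{proposition}

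\begin{proof}
We may assume $\Delta(q)=0$. Let $h$ be the product of the distinct irreducible factors of $\Delta$, and let $e=\deg h$. An irreducible common factor $h_j$ of $\Delta$ and $Xh$ divides $Xh_j$, so $h_j(q)\ne0$ by Lemma \ref{irred}(a). Thus $q$ is at most an isolated common zero of $\Delta$ and $Xh$. We have $Xh=\det(X,Z)$ for the field $Z=(-h_y,h_x)$, of degree $e-1$. Proposition \ref{facts}(iii) and Lemma \ref{three} give
\[
\ord_\gamma h-1\le i_q(\Delta,Xh)\le d^2+2d(e-1).
\]
An irreducible factor of $\Delta/h$ is a multiple factor of $\Delta$, so its degree $e_j$ is at most $d$. By Lemma \ref{irred}(a), its order on $\gamma$ is at most $1+e_j(2d-1)\le2de_j$. Since $\deg(\Delta/h)\le2d-e$,
\[
\ord_\gamma\Delta\le 1+d^2+2d(e-1)+2d(2d-e)=B(d).\qedhere
\]
\end{proof}

\section{Planar systems}\label{sec4}

\subsection{The accessibility index}

\begin{theorem}\label{upper}
A generically accessible planar system of degree at most $d$ has $r^*\le5d^2-2d+1$.
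\end{theorem}

\begin{proof}
If $r(q)<\infty$, then some $X\in\F$ is nonzero at $q$. Apply Lemma \ref{local}(c) and Proposition \ref{contact}.
\end{proof}

We now construct systems that come within $O(d)$ of this bound. Fix $d\ge4$ and put
\[
p=d-2,\qquad a=p+1,\qquad N=p^2=a(p-1)+1,\qquad \sigma=N/a ,
\]
so that $A(d)=5N+2a$. The following identity is what makes five tangencies coincide.

\begin{lemma}\label{const}
There is a real $\rho>0$ such that $b=\sigma\rho+1/a$ satisfies $b<1/2$ and
\begin{equation}\label{rho}
\rho^2+2b\rho=(1-b)(1-2b).
\end{equation}
Put $c=1-2b-\rho$, $\delta=(b-c)/2$, and
\[
P(t)=1+ct+\rho\delta t^2,\qquad Q(t)=1+(c-1)t+(\rho+1)\delta t^2 .
\]
Then $\delta\ne0$ and
\begin{equation}\label{key}
(1+bt)(P'Q-PQ')-P(Q-tQ')=\rho(\rho+1)\delta^2t^4 .
\end{equation}
\end{lemma}

\begin{proof}
At $\rho=0$ we have $b=1/a\le1/3$, and the left side of (\ref{rho}) is smaller than the right side. At the positive $\rho$ with $b=1/2$ it is larger. So there is a root in between. If $\delta=0$, then $\rho=1-3b$, and (\ref{rho}) becomes $(1-3b)(1-b)=(1-2b)(1-b)$. This is impossible for $0<b<1/2$.

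Using $c+\rho=1-2b$, we find
\[
P'Q-PQ'=1-2\delta t-(1-2b)\delta t^2,\qquad Q-tQ'=1-(\rho+1)\delta t^2 .
\]
Since $b-2\delta=c$, it follows that
\begin{align*}
(1+bt)(P'Q-PQ')&=1+ct-\delta t^2-b(1-2b)\delta t^3,\\
P(Q-tQ')&=1+ct-\delta t^2-c(\rho+1)\delta t^3-\rho(\rho+1)\delta^2t^4 .
\end{align*}
By (\ref{rho}), $c(\rho+1)=1-2b-\rho^2-2b\rho=b(1-2b)$, and (\ref{key}) follows.
\end{proof}

Put
\[
\kappa=\delta/\sigma\ne0,\qquad c_1=\kappa+\sigma(\rho+1)-c+1,\qquad c_2=\kappa+\sigma\rho-c .
\]
Denote the state by $(x,y)$, let $w=y-x^{p+1}+xy^p$, and define
\begin{equation}\label{fg}
\begin{aligned}
f&=x\bigl(\kappa xy^p+(\rho+1)w\bigr)\,\partial_x+ay\bigl(\kappa xy^p+\rho w\bigr)\,\partial_y,\\
g&=\bigl(1+c_1xy^{p-1}\bigr)\,\partial_x+a\bigl(x^p+c_2y^p\bigr)\,\partial_y .
\end{aligned}
\end{equation}
These real fields have degrees $d$ and $d-2$.

\begin{theorem}\label{lower}
Let $d\ge4$. The single-input system with the fields (\ref{fg}) satisfies
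\[
S_1=\dots=S_{A(d)-1}=\{0\},\qquad S_{A(d)}=\emptyset .
\]
Hence it is accessible from every point, and $r^*=5d^2-18d+18$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a conic.} For $xy\ne0$ put $s=x^a/y$ and $v=xy^{p-1}$, so that $s^{p-1}v=x^N$. With $\ell=1-s+v=w/y$,
\begin{align*}
xg&=(1+c_1v)\,x\partial_x+a(s+c_2v)\,y\partial_y,\\
f/y&=\bigl(\kappa v+(\rho+1)\ell\bigr)\,x\partial_x+a(\kappa v+\rho\ell)\,y\partial_y .
\end{align*}
Therefore $\Delta:=\det(g,f)=ay^2K(s,v)$, where
\[
K=(1+c_1v)(\kappa v+\rho\ell)-(s+c_2v)\bigl(\kappa v+(\rho+1)\ell\bigr).
\]
Note that $K(s,0)=(1-s)\bigl(\rho-(\rho+1)s\bigr)$. So $K$ has degree $2$, and $K_s(1,0)=1$.

Since $Q-P+t=\delta t^2$, the polynomials $Q,P,t$ form a basis of the polynomials of degree at most $2$. Hence
\begin{equation}\label{conic}
s(t)=P(t)/Q(t),\qquad v(t)=t/Q(t)
\end{equation}
extends to an isomorphism of the projective line onto a smooth conic. The value $t=\infty$ gives a point with $v=0$. Put $U=1+\sigma(\rho+1)t$ and $V=1+\sigma\rho t$. The definitions of $\kappa,c_1,c_2$ give
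\[
Q+c_1t=(1+\kappa t)U,\qquad P+c_2t=(1+\kappa t)V,
\]
and $\ell=\kappa\sigma t^2/Q$ on the conic. So at a point $(x,y)$ with $xy\neq0$ whose image is (\ref{conic}),
\begin{equation}\label{par}
g=\frac{1+\kappa t}{xQ}\,Z,\qquad f=\frac{\kappa ty}{Q}\,Z,\qquad\text{where } Z=Ux\,\partial_x+aVy\,\partial_y .
\end{equation}
In particular $K$ vanishes on the conic. Having degree $2$, it is the equation of the conic, and $dK\ne0$ there.

\emph{Step 2: the fivefold tangency.} At a point as in (\ref{par}),
\[
Zs=a(U-V)s=Nts,\qquad Zv=\bigl(U+(N-1)V\bigr)v=N(1+bt)v .
\]
By (\ref{key}), with primes denoting derivatives of (\ref{conic}),
\[
s'\,Zv-v'\,Zs=\frac{Nt}{Q^3}\Bigl((1+bt)(P'Q-PQ')-P(Q-tQ')\Bigr)=\frac{N\rho(\rho+1)\delta^2}{Q^3}\,t^5 .
\]
Along the conic, $dK$ is a nonvanishing multiple of $s'\,dv-v'\,ds$. Consequently
\begin{equation}\label{ZD}
Z\Delta=\lambda(t)\,y^2t^5,
\end{equation}
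where $\lambda$ is analytic and nonzero wherever $Q(t)\ne0$, including at $t=0$.

\emph{Step 3: points other than the origin.} On the axes,
\[
\Delta(0,y)=a\rho y^2,\qquad \Delta(x,0)=a(\rho+1)x^{2a}.
\]
So a zero $q\ne0$ of $\Delta$ has $xy\ne0$. Its image lies on the conic and has $v\neq0$, so it corresponds to a finite $t\ne0$. By (\ref{par}) and (\ref{ZD}), $(f\Delta)(q)\ne0$. Lemma \ref{local}(c) with $X=f$ gives $r(q)=1$. Thus $r\le1$ away from the origin.

\emph{Step 4: the origin.} We have $s(t)^{p-1}v(t)=t+O(t^2)$. So the equation $s(t)^{p-1}v(t)=x^N$ defines an analytic function $t=t(x)$ of order $N$ at $x=0$. Put $\varphi(x)=x^a/s(t(x))$, which has order $a$. The curve $\Gamma=\{y=\varphi(x)\}$ is mapped into the conic, with parameter $t(x)$. Hence
\[
\Delta=(y-\varphi(x))\,H(x,y)
\]
with $H$ analytic near the origin. On $\Gamma$,
\[
H=\partial_y\Delta=ay\bigl(-sK_s+(p-1)vK_v\bigr),
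\]
and this has order $a$ in $x$, because $K_s(1,0)=1$. By (\ref{par}) and (\ref{ZD}), $g\Delta$ has order $5N+2a-1$ on $\Gamma$. So the Lie derivative of $y-\varphi(x)$ along $g$ has order $5N+a-1$ on $\Gamma$.

Since $g(0)=\partial_x$, the trajectory $\gamma$ of $g$ through the origin is a graph $y=\psi(x)$. It satisfies $\psi'=F(x,\psi)$, where the analytic function $F$ is the ratio of the components of $g$. Then
\[
(\psi-\varphi)'=\bigl(F(x,\varphi)-\varphi'\bigr)+E(x)(\psi-\varphi),\qquad(\psi-\varphi)(0)=0,
\]
with $E$ analytic. We have just seen that the first term on the right has order $5N+a-1$. So $\psi-\varphi$ has order $5N+a$. This exceeds $a$, so $H$ has order $a$ on $\gamma$ as well. Therefore $\ord_\gamma\Delta=5N+2a=A(d)$, and $r(0)=A(d)$ by Lemma \ref{local}(c).
\end{proof}

\begin{remark}
On this system, Algorithm 1 of \cite{skb} computes the same real radical $\langle x,y\rangle$ at every step $1\le k<A(d)$, and stops only at $k=A(d)$. The driftless system with input fields $f$ and $g$ has the same sets $S_k$. Hence, for $d\ge4$, the largest degree of non-holonomy in the plane lies between $5d^2-18d+19$ and $5d^2-2d+2$.
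\end{remark}

\subsection{The strong accessibility index}

It is stated in \cite[Section 4.2]{skb} that $l^*$ equals $r^*$ or $r^*+1$. The following example shows that this is not so, and therefore $l^*$ needs a separate estimate.

\begin{example}
Let $f=\partial_x$ and $g=y^d\partial_x+x^d\partial_y$, with $d\ge2$. Since $\det(f,g)=x^d$, Lemma \ref{local}(c) gives $r^*=d$. Give $x$ weight $1$ and $y$ weight $d+1$. Both fields lower the weighted order by at most $1$, while $fx=1$ and $gx=y^d$. So the $x$-component of each element of $\mathcal C_0^k$ has weighted order at least $d(d+1)-k$. On the other hand, $Z=\ad_f^dg=d!\,\partial_y$, and the bracket $\ad_Z^dg$, of depth $d(d+1)$, is a nonzero constant multiple of $\partial_x$. Thus $l(0)=d^2+d$ and $l^*-r^*\ge d^2$.
\end{example}

\begin{proposition}\label{gap}
For a planar system of degree at most $d$, if $r(q)<l(q)<\infty$, then $l(q)\le4d^2-2d+2$.
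\end{proposition}

\begin{proof}
Write $r=r(q)$, $l=l(q)$ and $\omega=r+1$. Since $C^r(q)=C_0^r(q)+\R f(q)$ differs from $C_0^r(q)$, we have $f(q)\ne0$. By Lemma \ref{local}, after renumbering the inputs, $Z=\ad_f^rg_1$ is independent of $f$ at $q$. Choose flow-box coordinates for $f$ in which $\{\tau=0\}$ is the trajectory of $Z$ through $q$. Write $g_i=\alpha_i\partial_\tau+\beta_i\partial_z$ and $\nu=\nu_\omega$. By Lemma \ref{local}(c), $\nu(\beta_i)\ge r$ for all $i$, and $\ord_\gamma\beta_1=r$.

We also have $\nu(\alpha_i)\ge l$. To see this, suppose that $\partial_\tau^j\alpha_i(0,z)$ has finite order $k$ in $z$. Apply Lemma \ref{local} to the pair $Z$, $\ad_f^jg_i$, with $X=Z$. It shows that $\ad_Z^k\ad_f^jg_i$ is independent of $Z$ at $q$. These two brackets have depths $j+k\omega$ and $r<l$. So $j+k\omega\ge l$, as claimed.

Some polynomial $W$ among $\det(g_i,g_j)$ and $\det(g_i,[f,g_j])$ is nonzero. Otherwise, where $g_1\ne0$, the multiples of $g_1$ would contain every $g_j$ and be invariant under $\ad_f$ and all $\ad_{g_j}$, which contradicts $l<\infty$. We have
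\[
\deg W\le3d-1,\qquad \nu(W)\ge l+r-1=l+\omega-2 .
\]
If $W(q)\ne0$, then $l\le1$ and we are done. Otherwise choose an irreducible complex factor $h$ of $W$, of degree $e$, for which $\theta=\nu(h)/e$ is largest. Then $h(q)=0$ and
\begin{equation}\label{theta}
l+\omega-2\le(3d-1)\theta .
\end{equation}
We claim that $\omega\ge\theta(\theta-d)$.

Suppose first that $h|_\gamma\equiv0$. By Lemma \ref{irred}(b), $\theta e=\omega$. The field $g_1$ vanishes on $\gamma$ to order exactly $r$, and so does one of its polynomial components. The same lemma gives $r\le de$. Hence $\theta-d\le1/e\le e$, and the claim follows.

Suppose next that $h|_\gamma\not\equiv0$. By Lemma \ref{irred}(a), $\theta e\le1+e(e+d-1)$, so $\theta\le e+d$. Therefore
\[
\theta e-1-(\theta-d)(e+d-1)=(d-1)(e+d-\theta)+e-1\ge0 .
\]
Proposition \ref{facts}(iv) and Lemma \ref{irred}(a) give
\[
\theta e(\theta e-1)\le\omega\, i_q(h,fh)\le\omega e(e+d-1).
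\]
These two inequalities imply the claim.

Now (\ref{theta}) gives $l\le2+\theta(4d-1-\theta)\le2+(4d-1)^2/4=4d^2-2d+9/4$. Since $l$ is an integer, the proof is complete.
\end{proof}

\begin{theorem}\label{strong}
A generically strongly accessible planar system of degree at most $d$ has $l^*\le B(d)$. For $d\ge4$, the system (\ref{fg}) is generically strongly accessible and has $l^*\ge A(d)$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{upper} and Proposition \ref{gap}, since $4d^2-2d+2\le B(d)$. For the system (\ref{fg}), Lemma \ref{local}(b) shows that $g$ and $\ad_g^{A(d)}f$ are independent at the origin. So $l(0)=r(0)=A(d)$.
\end{proof}

\subsection{The module and ideal chains}

The integers $\hat r$ and $\bar r$ depend also on complex points and on singular points of accessibility. In the plane, these do not raise the bound.

\begin{theorem}\label{chains}
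A generically accessible planar system of degree at most $d$ satisfies
\[
r^*\le\hat r\le B(d),\qquad r^*\le\bar r\le B(d).
\]
In particular, for $d\ge4$ the system (\ref{fg}) has $\hat r\ge A(d)$ and $\bar r\ge A(d)$.
\end{theorem}

\begin{proof}
If $r^*>0$, evaluation at a point with $r(q)=r^*$ shows that both chains grow at step $r^*$. For the ideals this uses Lemma \ref{local}(c). This proves the lower bounds.

For the upper bounds, by Proposition \ref{facts}(v), it suffices to fix $q\in\CC^2$, extend coefficients to $\Oq$, and show that both chains are constant from step $B(d)$ on. There are three cases.

\emph{Case 1: some $X\in\F$ is nonzero at $q$, and $\mu<\infty$ in Lemma \ref{local}.} Then $C^{\#\mu}=\Oq^2$ and $J_\mu=\Oq$. Proposition \ref{contact} gives $\mu\le B(d)$.

\emph{Case 2: some $X\in\F$ is nonzero at $q$, and $\mu=\infty$.} The polynomials $\det(X,Y)$, $Y\in\F$, vanish on $\gamma$. They are not all zero, because $J_0\ne0$. Let $h$ be the irreducible polynomial vanishing on $\gamma$, and let $h^j$, $j\geq1$, be its highest power dividing all of them. By Lemma \ref{irred}(b), $h$ is a unit times $z$. The module $\Oq\partial_\tau+\Oq z^j\partial_z$ contains $\F$ and is closed under brackets. The ideal $\langle z^j\rangle$ contains $J_0$ and is invariant under $\F$. So they contain all terms of the respective chains.

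Choose $Y\in\F$ with $\det(X,Y)=h^jG$ and $h\nmid G$, and let $k=\ord_\gamma G$. The $z$-component of $\ad_X^kY$ and the function $X^k\det(X,Y)$ both equal $z^j$ up to units. So both chains reach their limits by step $k$. By Lemma \ref{irred}(b), $k\le\deg h\cdot\deg G\le d^2$.

\emph{Case 3: all fields of $\F$ vanish at $q$.} Choose $X,Y\in\F$ with $\Delta=\det(X,Y)\ne0$. Take affine coordinates centred at $q$ with $\Delta(0,y)\not\equiv0$. By Weierstrass division, $\Oq/\langle\Delta\rangle$ is free of rank at most $2d$ over the principal ideal domain $\CC\{x\}$. Hence every submodule of $\Oq^2/\Delta\Oq^2$ is generated by at most $4d$ elements. Let $M=\bigcup_kC^{\#k}$. Cramer's rule gives $\Delta\Oq^2\subset C^{\#0}$, so $M/C^{\#0}$ is generated by at most $4d$ elements.

Let $\mathfrak m$ be the maximal ideal of $\Oq$, and put $V_k=C^{\#k}+\mathfrak mM$. Then $\dim_\CC M/V_0\le4d$. The fields of $\F$ vanish at $q$, so bracketing with them preserves $\mathfrak mM$. If $V_k=V_{k+1}$, then $V_k$ is invariant under these brackets, and hence equals $M$. It follows that $V_{4d}=M$, and $C^{\#4d}=M$ by Nakayama's lemma. The same argument in $\Oq/\langle\Delta\rangle$ shows that the ideals $J_k$ are constant from step $2d$ on. Finally, $B(d)-4d=(5d-1)(d-1)\ge0$.
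\end{proof}

\section{Systems of higher dimension}\label{sec5}

On the trajectory of $\partial_1+\sum_{j\ge2}x_{j-1}^d\partial_j$ through the origin, the polynomial $x_n^d$ has order $d+d^2+\dots+d^n$. This standard example produces accessibility indices of size $d^n$. Closing the cascade into a cycle gains a factor $n$ for large $d$.

\begin{theorem}\label{high}
For $d\ge n\ge3$ there is a generically accessible system on $\R^n$, with $n-1$ inputs and of degree at most $d$, for which $r^*\ge n(d-n)^n$.
\end{theorem}

\begin{proof}
Let $p\ge1$ be the odd one of the numbers $d-n$ and $d-n+1$. Let $x(t)$ be the trajectory through the origin of
\[
f=\sum_{j=1}^nf_j\partial_j=(1-x_n^p)\,\partial_1+\sum_{j=2}^nx_{j-1}^p\,\partial_j .
\]

\emph{Step 1: a polynomial of high order.} The function $x_j(t)$ has order $w_j$ at $t=0$, where $w_1=1$ and $w_j=pw_{j-1}+1$. Put $N=pw_n\ge p^n$. If $\zeta^N=1$, the functions $\zeta^{-w_j}x_j(\zeta t)$ solve the same initial value problem. So $t^{-w_j}x_j(t)$ is a power series in $t^N$ with nonzero constant term. Hence the $n+1$ functions $t/x_1$ and $t\dot x_j/x_j$, $1\le j\le n$, are power series in $t^N$. Some nontrivial real linear combination of them, with coefficients $\lambda_0,\dots,\lambda_n$, is $O(t^{nN})$. Multiplying it by $x_1\cdots x_n/t$, we see that the polynomial
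\[
H=\lambda_0x_2\cdots x_n+\sum_{j=1}^n\lambda_jf_j\prod_{i\ne j}x_i
\]
satisfies $H(x(t))=O(t^{nN})$. Its degree is at most $p+n-1\le d$. The next two steps show that $H(x(t))\not\equiv0$.

\emph{Step 2: zeros of the coordinates.} We claim that the real trajectory is defined up to times $0<t_1<\dots<t_{n-1}$ with the following properties. At $t_j$ the coordinate $x_j$ has a simple zero, the earlier coordinates are negative and the later ones are positive. Moreover, $x_n$ is strictly increasing on $[0,t_{n-1}]$, and $x_n(t_1)>1$.

As long as $x_1>0$, the coordinates $x_2,\dots,x_n$ are positive and increasing. Also $x_1\le t$, so there is no blow-up. If this lasted forever, then $x_n\to\infty$ because $n\ge3$, and so $\dot x_1\to-\infty$, a contradiction. Let $t_1$ be the first positive zero of $x_1$. By Rolle's theorem $x_n=1$ at an earlier time, so $x_n(t_1)>1$ and $\dot x_1(t_1)<0$.

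Suppose that $t_j$ has been found, with $j\le n-2$. After $t_j$, as long as $x_{j+1}>0$, the coordinates $x_{j+2},\dots,x_n$ keep increasing, so $x_n>1$. Since $p$ is odd, $x_1,\dots,x_j$ are then negative and decreasing. Thus $x_{j+1}$ is strictly decreasing and concave. While it is positive it is bounded, and integrating around the cycle excludes blow-up. So it reaches zero at a finite time $t_{j+1}$, with negative derivative. This proves the claim.

\emph{Step 3: nonvanishing.} Suppose that $H(x(t))\equiv0$ near $t=0$, and hence on $[0,t_{n-1}]$. Evaluation at $t_j$ gives $\lambda_j=0$ for $2\le j\le n-1$. After division by $x_2\cdots x_{n-1}$,
\[
\bigl(\lambda_0+\lambda_1(1-x_n^p)\bigr)x_n+\lambda_nx_1x_{n-1}^p\equiv0
\]
along the trajectory. The last term vanishes at $t_1$ and at $t_{n-1}$, where $x_n$ takes two different positive values. So $\lambda_0=\lambda_1=0$, and then $\lambda_n=0$, a contradiction.

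\emph{Step 4: the system.} The order $\mu$ of $H(x(t))$ is thus finite and at least $nN$. Take the drift $f$ and the input fields $g_i=H\partial_{i+1}$, $1\le i\le n-1$. By Lemma \ref{local}(a), $\dim C^k(0)=1$ for $k<\mu$. The vectors $f(0)=\partial_1$ and $\ad_f^\mu g_i(0)=(f^\mu H)(0)\,\partial_{i+1}$ span $\R^n$. Hence $r(0)=\mu\ge np^n\ge n(d-n)^n$.
\end{proof}

\section{Conclusion}

For planar polynomial systems of degree $d$, the worst-case depth of the rank tests for accessibility and strong accessibility is $5d^2+O(d)$. The same is true of the lengths of the three chains in \cite{skb}. Their stopping rules can save many steps on a particular system, but on the system (\ref{fg}) they save at most $B(d)-A(d)=16d-17$ steps over the a priori bound. We have not determined the linear term. In dimension $n\ge3$, any bound of the form $r^*\le C_nd^n$, valid for all large $d$, must have $C_n\ge n$. The best such constant is not determined here.

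\appendix
\section{Appendix}

The following facts are standard; see \cite{fulton,gls}.

\begin{proposition}\label{facts}
Let $F,G$ be nonzero complex polynomials in two variables, and let $q\in\CC^2$.
\begin{enumerate}
\item[(i)] (B\'ezout) The multiplicities of the isolated common zeros of $F$ and $G$ add up to at most $\deg F\cdot\deg G$.
\item[(ii)] Let $q$ be the only common zero of $F,G$ in a closed ball about $q$. After a sufficiently small perturbation of $F$ and $G$, the common zeros in the ball are isolated and have total multiplicity $i_q(F,G)$.
\item[(iii)] For a smooth curve germ $\gamma$ at $q$, we have $i_q(F,G)\ge\min(\ord_\gamma F,\ord_\gamma G)$.
\item[(iv)] In any local coordinates $(\tau,z)$ at $q$, we have $\omega\, i_q(F,G)\ge\nu_\omega(F)\,\nu_\omega(G)$.
\item[(v)] Two submodules of $\R[x,y]^k$ are equal if they generate the same submodule of $\Oq^k$ for every $q\in\CC^2$.
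\end{enumerate}
\end{proposition}

Part (iii) holds because restriction to $\gamma$ maps $\Oq/\langle F,G\rangle$ onto the corresponding quotient on $\gamma$. For (iv), substitute $z=\zeta^\omega$. This multiplies $i_q$ by $\omega$ and turns $\nu_\omega$ into the usual order at a point, and an intersection multiplicity is at least the product of the two orders. Part (v) follows from the faithful flatness of $\Oq$ over the algebraic local ring at $q$.

\end{document}
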